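\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\calF}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\Fopt}{F_{\mathrm{opt}}}

\title{A Short Proof for Online Facility Location with Predictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Jiang, Liu, Lyu, Tang and Zhang (ICLR 2022) on online facility location with predictions. Each of $n$ demand points arrives with a guess of the facility that serves it in an optimal solution. The theorem gives the competitive ratio $O(\min\{\log n,\max\{1,\log\frac{n\eta_\infty}{\OPT}\}\})$ for arbitrary opening costs, where $\eta_\infty$ is the largest distance between a guess and the correct facility.

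Our algorithm serves each demand point greedily, then tosses at most one coin to decide whether to open two more facilities. Its analysis takes about a page and relies on no earlier result. The same argument improves the worst-case ratio to the optimal $O(\frac{\log n}{\log\log n})$.
\end{abstract}

\section{Introduction}

We revisit online facility location (OFL) with predictions. An instance has a metric space $(\mathcal{X},d)$ and a set of facilities $\calF\subseteq\mathcal{X}$ with opening costs $w:\calF\to\mathbb{R}_{\ge 0}$. Demand points $x_1,\dots,x_n\in\mathcal{X}$ are revealed one per round. In round $i$ the algorithm may open facilities, and it must connect $x_i$ to an open facility $f_i$. All decisions are final. If $F$ is the set of facilities opened by the end, the algorithm pays
\[
  \ALG := \sum_{f\in F} w(f) + \sum_{i=1}^n d(x_i,f_i).
\]

Without further information, the best competitive ratio is $\Theta(\frac{\log n}{\log\log n})$ \citep{Fot08}. \citet{JLLTZ22} showed that predictions can reduce it to a constant. Fix an optimal solution, of cost $\OPT$, and let $f_i^*$ be the facility that serves $x_i$ in it. In their model, $x_i$ arrives with a prediction $p_i\in\calF$ of $f_i^*$, and the error is
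\[
  \eta_\infty := \max_{1\le i\le n} d(p_i,f_i^*).
\]

\subsection{Our Results}

We give a new proof of their main theorem, with explicit constants. The algorithm does not need to know $n$, $\OPT$ or $\eta_\infty$.

\begin{theorem}[{\citealp[Theorem 1.1]{JLLTZ22}}]
\label{thm:main}
OFL with predictions and arbitrary opening costs admits a randomized algorithm with competitive ratio
$O(\min\{\log n,\max\{1,\log\frac{n\eta_\infty}{\OPT}\}\})$.
\end{theorem}

Changing the parameters of the analysis gives three more guarantees, proved in Appendix~\ref{sec:refined}. Let $\eta_1:=\sum_i d(p_i,f_i^*)$, and let $\eta_\infty^{(t)}$ be the $t$-th largest term of this sum.

\begin{theorem}
\label{thm:refined}
The same algorithm has competitive ratio
\begin{enumerate}
\item[(i)] $O(\frac{\log n}{\log\log n})$ for arbitrary predictions;
\item[(ii)] $O(1/\varepsilon)$ if $\eta_1\le\OPT/n^{\varepsilon}$, where $0<\varepsilon\le 1$;
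\item[(iii)] $O(\log t+\min\{\log n,\max\{1,\log\frac{n\eta^{(t)}_\infty}{\OPT}\}\})$ for every integer $1\le t\le n$.
\end{enumerate}
\end{theorem}

Part (i) matches the lower bound of \citet{Fot08}. Part (ii) extends a guarantee of \citet{FGGPT25} from uniform to arbitrary opening costs. Part (iii) is the outlier bound whose proof is sketched in \citet[Appendix A]{JLLTZ22}.

\paragraph{Comparison to the earlier proof.}
The proof of \citet{JLLTZ22} is the only earlier one we know for arbitrary opening costs. We prove the theorem with a different algorithm, which shortens both the construction and the analysis.

(i) Their algorithm calibrates the prediction, runs the lottery of \citet{Mey01} over all cost classes, and passes the resulting cost as a budget to a loop that keeps its own set of facilities. Ours picks one cost class and tosses one coin.

(ii) Their analysis has eight lemmas. It cuts each optimal cluster into two stages at a random time, treats the first stage differently for small and large $\eta_\infty$, and handles the second by a backward induction with three cases. Ours has two short lemmas, both valid for every outcome of the coins. The only probabilistic step is to compute the mean of a single coin toss.

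\subsection{Technical Overview}

\paragraph{Uniform opening cost.}
Suppose that every point can host a facility at the same price. Meyerson's algorithm opens one at $x_i$ with probability proportional to the cost of serving $x_i$. As \citet{JLLTZ22} observe, it then suffices to open one at $p_i$ at the same time. After such a purchase, a later demand point $x_j$ can be served for $\min\{d(x_j,x_i),d(x_j,p_i)\}$.

\paragraph{Non-uniform opening cost.}
Facilities at $x_i$ and $p_i$ may now be too expensive, so the algorithm must decide how much to pay for substitutes. We let the demand point set the price, without consulting the prediction. If serving $x_i$ greedily costs $r_i$, its \emph{level} is the least opening cost at distance below $r_i/2$ from $x_i$, rounded up to a power of two. A purchase opens the facilities nearest to $x_i$ and to $p_i$ among those that cost at most this level.

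These substitutes may be far from $x_i$ and $p_i$. However, for later demand points \emph{of the same level}, they are as good as facilities at $x_i$ and $p_i$, up to a factor of $4$ (Lemma~\ref{lem:substitute}). Each level therefore behaves like a uniform instance. Only levels below $2w(f^*)$ matter for an optimal facility $f^*$, and these sum to $O(w(f^*))$.

\subsection{Related Work}

Several of our ingredients are known. Proportional opening probabilities, power-of-two cost classes and geometric distance scales around an optimal facility come from \citet{Mey01}. Widening the scales to save a factor of $\log\log n$ is due to \citet{Fot08}. A search for the cheapest facility within a fraction of the current distance appears in Fotakis's non-uniform algorithm. \citet{JLLTZ22} run such a search around the prediction, and also sum opening costs as a geometric series. \citet{GKL24} serve a request greedily and spend a comparable amount on random purchases, for covering problems and non-metric facility location. Charging the expected cost to selected openings and then counting them is used by \citet{GLR26}, following \citet{HJ26}. What we add is the use of one level for both the demand point and its prediction, together with Lemma~\ref{lem:substitute}.

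In our prediction model, \citet{FGGPT25} obtain tight bounds in terms of $\eta_1$ for uniform costs. Other forms of advice for OFL are studied by \citet{ACLPR21}, \citet{APT22} and \citet{LPS26}. \citet{PT26} treat non-uniform costs under random arrival order, without predictions.

\section{Preliminaries}

As usual, the demand points and predictions are fixed before the algorithm tosses its coins, and the competitive ratio bounds $\E[\ALG]/\OPT$. Like the algorithm of \citet{JLLTZ22}, ours needs its minima over facilities to be attained, as they are when $\calF$ is finite. Ties are broken by any fixed rule. Logarithms are to base $2$ unless a base is shown, and a \emph{power of two} is a number $2^k$ with $k\in\mathbb{Z}$. Let $G(b):=\{f\in\calF : w(f)\le b\}$.

Let $\Fopt$ be the set of optimal facilities, $w(\Fopt)$ their total opening cost, and $d_i:=d(x_i,f_i^*)$. Thus $\OPT=w(\Fopt)+\sum_i d_i$. We take $n\ge 2$ and $\OPT>0$, so that the ratio in Theorem~\ref{thm:main} is meaningful, and put
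\[
  R:=\max\Bigl\{1,\ \min\Bigl\{n,\ \frac{n\eta_\infty}{\OPT}\Bigr\}\Bigr\}.
\]

\section{Our Algorithm: Serve-and-Buy}

Each round of Algorithm~\ref{alg:main} first serves $x_i$ as cheaply as possible, at cost $r_i$. If the ball $B_i$ is nonempty, the round then receives a \emph{level} $b_i$ and tosses a fresh coin. We say that the round \emph{buys} if the coin lands heads.

\begin{algorithm}[ht]
\caption{Serve-and-Buy}\label{alg:main}
\begin{algorithmic}[1]
\State $F\gets\emptyset$
\For{each demand point $x_i$, with prediction $p_i$}
  \State $r_i\gets\min_{f\in\calF}\{d(x_i,f)+w(f)\cdot\mathbf{1}(f\notin F)\}$
  \State add a minimizer to $F$ and connect $x_i$ to it
  \State $B_i\gets\{f\in\calF : d(x_i,f)<r_i/2\}$
  \If{$B_i\neq\emptyset$}
    \State $b_i\gets$ the least power of two $b$ such that $B_i\cap G(b)\neq\emptyset$
    \If{a coin with heads probability $r_i/(2b_i)$ lands heads}
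      \State for each $q\in\{x_i,p_i\}$, add to $F$ the facility of $G(b_i)$ nearest to $q$
    \EndIf
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

Every $f\in B_i$ satisfies $w(f)\ge r_i-d(x_i,f)>r_i/2>0$. Hence, when $B_i\neq\emptyset$, the level $b_i$ exists and $r_i/(2b_i)<1$, so the algorithm is well defined.

\begin{theorem}
\label{thm:explicit}
Serve-and-Buy satisfies $\E[\ALG]\le(40+16\log R)\cdot\OPT$.
\end{theorem}

Since $\log R=\min\{\log n,\max\{0,\log\frac{n\eta_\infty}{\OPT}\}\}$ and $\log n\ge 1$, this implies Theorem~\ref{thm:main}.

\paragraph{Algorithm analysis.}
Let $z_i:=2b_i$ if round $i$ buys, and $z_i:=0$ otherwise. Round $i$ costs at most $r_i+z_i$. We view $x_i$ as a second prediction of $f_i^*$, and let $e_i$ be the error of the better one, raised to at least $\OPT/n$:
\[
  e_i:=\max\Bigl\{\frac{\OPT}{n},\ \min\{d(x_i,f_i^*),\,d(p_i,f_i^*)\}\Bigr\}.
\]
The inner minimum is at most $d_i\le\OPT$ and at most $\eta_\infty$. Therefore
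\begin{equation}
\label{eq:range}
  \frac{\OPT}{n}\le e_i\le R\cdot\frac{\OPT}{n}
  \qquad\text{and}\qquad
  e_i\le d_i+\frac{\OPT}{n}.
\end{equation}

\begin{definition}[Expensive rounds]
Round $i$ is \emph{expensive} if $r_i>4d_i+8e_i$. Let $I$ be the (random) set of expensive rounds.
\end{definition}

An expensive round has $d_i<r_i/2$, that is, $f_i^*\in B_i$. Rounding $w(f_i^*)$ up to a power of two shows that
\begin{equation}
\label{eq:level}
  \text{every } i\in I \text{ has a level, and } b_i<2w(f_i^*).
\end{equation}
The next lemma bounds the purchases of the expensive rounds. We deduce the theorem from it first.

\begin{lemma}
\label{lem:main}
For every outcome of the coins, $\sum_{i\in I} z_i\le 8(1+\log R)\cdot w(\Fopt)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
Condition on the coins before round $i$. They determine $r_i$, the level (if any), and whether $i\in I$. The conditional mean of $z_i$ is $r_i$ if the round has a level, and $0$ otherwise. Expensive rounds have a level by \eqref{eq:level}, and all other rounds have $r_i\le 4d_i+8e_i$. Hence
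\begin{equation}
\label{eq:coin}
  \E[r_i+z_i]\le 2\,\E[r_i]\le 2(4d_i+8e_i)+2\,\E[z_i\cdot\mathbf{1}(i\in I)].
\end{equation}
Summing over $i$ and applying \eqref{eq:range} and Lemma~\ref{lem:main}, we get
\[
  \E[\ALG]\le 24\sum_i d_i+16\,\OPT+16(1+\log R)\,w(\Fopt)\le(40+16\log R)\cdot\OPT. \qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:main}}

We first show how a purchase helps the later rounds of its level.

\begin{lemma}
\label{lem:substitute}
If round $i$ buys and a later round $j$ has the same level, then $r_j\le 4\,d(x_j,q)$ for each $q\in\{x_i,p_i\}$.
\end{lemma}

\begin{proof}
Let $b$ be the common level. Let $h$ be the facility that round $i$ added for $q$, and take any $g\in B_j\cap G(b)$. Then $h$ is open before round $j$, and $d(q,h)\le d(q,g)$ because $h$ is nearest to $q$ in $G(b)$. So
\[
  r_j\le d(x_j,h)\le d(x_j,q)+d(q,g)\le 2\,d(x_j,q)+d(x_j,g)\le 2\,d(x_j,q)+r_j/2. \qedhere
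\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Group the expensive rounds that buy according to the pair $(f_i^*,b_i)$. Let $i<j$ belong to the group $(f^*,b)$, and let $q$ be whichever of $x_i,p_i$ is closer to $f^*$. Then $d(x_j,q)\le d(x_j,f^*)+d(f^*,q)\le d_j+e_i$. Since $j$ is expensive, Lemma~\ref{lem:substitute} gives
\begin{equation}
\label{eq:halve}
  4d_j+8e_j<r_j\le 4d_j+4e_i,
\end{equation}
so $e_j<e_i/2$. By \eqref{eq:range}, the group has at most $1+\log R$ rounds, and it contributes at most $2b(1+\log R)$ to $\sum_{i\in I}z_i$. For a fixed $f^*$, the levels of its groups are distinct powers of two below $2w(f^*)$, by \eqref{eq:level}, so they add up to at most $4w(f^*)$. Summing over $f^*\in\Fopt$ proves the lemma.
\end{proof}

\appendix

\section{Refined Bounds and Outliers}
\label{sec:refined}

This appendix proves Theorem~\ref{thm:refined} and is not needed for Theorem~\ref{thm:main}. We apply the argument to a subset of the rounds, and replace halving by division by a parameter $\lambda$. For a nonempty set $S$ of rounds that does not depend on the coins, let
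\[
  R_S:=\max\Bigl\{1,\ \min\Bigl\{|S|,\ \frac{|S|}{\OPT}\max_{i\in S}d(p_i,f_i^*)\Bigr\}\Bigr\}.
\]

\begin{lemma}
\label{lem:subset}
For every such $S$ and every $\lambda\ge 2$,
\[
  \sum_{i\in S}\E[r_i+z_i]\le(40+16\log_\lambda R_S)\cdot\OPT+8\lambda\min\{\OPT,\eta_1\}.
\]
\end{lemma}

\begin{proof}
Put $\delta:=\OPT/(\lambda|S|)$, and for $i\in S$ redefine $e_i:=\max\{\delta,\min\{d_i,d(p_i,f_i^*)\}\}$. Then
\[
  \delta\le e_i\le\lambda R_S\,\delta
  \qquad\text{and}\qquad
  \lambda\sum_{i\in S}e_i\le\OPT+\lambda\min\{\OPT,\eta_1\}.
\]
Redefine $I:=\{i\in S : r_i>4d_i+4\lambda e_i\}$. Property \eqref{eq:level} still holds, since $d_i<r_i/2$ for $i\in I$. Inequality \eqref{eq:halve} becomes $4d_j+4\lambda e_j<r_j\le 4d_j+4e_i$, so $e_j<e_i/\lambda$. Each group thus has at most $2+\log_\lambda R_S$ rounds, and summing over the groups as before gives $\sum_{i\in I}z_i\le 8(2+\log_\lambda R_S)\,w(\Fopt)$. Inequality \eqref{eq:coin} holds for $i\in S$ with $4\lambda e_i$ in place of $8e_i$. Summing it over $S$ yields
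\[
  \sum_{i\in S}\E[r_i+z_i]\le 8\sum_{i\in S}d_i+8\,\OPT+8\lambda\min\{\OPT,\eta_1\}+16(2+\log_\lambda R_S)\,w(\Fopt).
\]
The claim follows from $\sum_i d_i+w(\Fopt)=\OPT$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:refined}]
For (i) and (ii), apply Lemma~\ref{lem:subset} to the set $S$ of all rounds, for which $R_S=R\le n$.

(i) For $n\ge 16$, take $\lambda=\sqrt{\log n}$. The ratio is at most $40+32\frac{\log n}{\log\log n}+8\sqrt{\log n}$.

(ii) Take $\lambda=2n^\varepsilon$. Then $\log_\lambda R\le 1/\varepsilon$ and $8\lambda\eta_1\le 16\,\OPT$, so the ratio is at most $56+16/\varepsilon$.

(iii) With $\lambda=2$, the rounds of any set $S$ cost at most $(56+16\log R_S)\cdot\OPT$ in expectation. If $t>1$, the set of $t-1$ rounds with the largest prediction errors has $R_S\le t$. The set of remaining rounds has $R_S\le\max\{1,\min\{n,n\eta_\infty^{(t)}/\OPT\}\}$. Adding the two bounds gives the claim.
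\end{proof}

\end{document}
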